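\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\step}[1]{\medskip\noindent$\circ$ \textit{#1:}}

\title{One-Sided Lipschitz Volterra Inclusions without Compactness:\\ An Exact Condition on the Memory Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
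\maketitle

\begin{abstract}
We study the Volterra inclusion $x=u+a*v$, $v(t)\in F(t,x(t))$, in a separable Hilbert space. The mapping $F$ is measurable in time, has convex values, a norm$\times$weak closed graph and linear growth, and is one-sided Lipschitz with constant $L$. No compactness is assumed. The scalar kernel $a$ is H\"older continuous in a weighted $L^1$ norm and is not flat at the origin. Let $m_L(\sigma)$ be the supremum of the negative part of $\re\hat a-L|\hat a|^2$ on the half-plane $\re\zeta\ge\sigma$. We prove that the inclusion is solvable for all such data if and only if
\[
\int^{\infty}\sigma^{-2}\log m_L(\sigma)\,d\sigma=-\infty .
\]
If the integral converges, even local existence fails for some $F(x)=Lx-\nabla\varphi(x)$, where $\varphi$ is a convex function on $\ell^2$ with bounded H\"older gradient. The same condition is necessary and sufficient for uniqueness when $F$ is single-valued, already in $\R^4$. We apply the result to maximal monotone inclusions with memory, under Lipschitz dependence on time and linear growth of the minimal section, and we evaluate the condition for several classes of kernels.
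\vskip 0.2cm
\textbf{Keywords:} Volterra inclusion, One-sided Lipschitz, Monotone operator, Kernel of positive type, Logarithmic integral, Peano's theorem.

\textbf{2020 Mathematics Subject Classification:} 45D05, 45N05, 34G25, 47H05, 47J35
\end{abstract}

\section{Introduction}

In an infinite-dimensional Hilbert space $\HH$, a differential equation with continuous right-hand side may have no solution \cite{Yorke,Godunov}. Existence theorems therefore rely on compactness, or on an estimate for the distance between approximate trajectories. One of the weakest hypotheses giving such an estimate is the one-sided Lipschitz (OSL) condition \cite{DF}. For a single-valued mapping it reads
\[
\langle F(t,x)-F(t,y),x-y\rangle\le L\|x-y\|^2 .
\]
It holds with $L=0$ for $F=-\nabla\varphi$ whenever $\varphi$ is convex and differentiable, however irregular the gradient may be.

Jourani and Torres-Valdebenito \cite{JT} recently studied, without compactness and under Cauchy or nonlocal initial conditions, the inclusion
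\begin{equation}\label{eq:JT}
\dot x(t)\in-A(t)x(t)+F(t,x(t))+\int_0^t g(t,s,x(s))\,ds .
\end{equation}
There $A(t)$ is maximal monotone, $F$ is OSL, and $g$ is Lipschitz in the state. Related results for Volterra sweeping processes appear in \cite{JNV1,JNV2}. The two perturbations in \eqref{eq:JT} are treated differently: a one-sided bound suffices for the instantaneous term, but a two-sided bound is required under the integral. This raises the question considered here. \emph{For which memory laws does the one-sided condition still produce solutions?}

The question is naturally posed for the inclusion
\begin{equation}\label{eq:V}
x(t)=u(t)+\int_0^t a(t-s)v(s)\,ds,\qquad v(t)\in F(t,x(t))\quad\text{a.e. }t\in[0,T],
\end{equation}
with a scalar kernel $a$. Writing $*$ for convolution, one recovers:
\begin{itemize}
\item ordinary differential inclusions, for $a=1$;
\item inclusions $\dot x\in\dot u+k*F(\cdot,x)$, in which $F$ acts only through the memory, for $a=1*k$;
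\item inclusions in which $F$ acts both instantaneously and through the memory, for $a=1+1*k$;
\item fractional inclusions of order $\gamma>0$, for $a$ proportional to $t^{\gamma-1}$.
\end{itemize}

Volterra equations with monotone nonlinearities have a long history; see \cite{Barbu,Londen,Grip78,KS,CrN,ClN}, the monograph \cite{GLS}, and the more recent \cite{Trostorff}. These works allow unbounded operators, and they give sufficient conditions on the kernel. Typically $a$ is of positive type, or is completely positive, or satisfies $a(0)>0$ with $a'$ of locally bounded variation. Necessary and sufficient conditions are known for a different problem, namely the existence of positive solutions of the scalar equation $x=a*g(x)$ with $g$ increasing \cite{Grip81}. We are not aware of a characterization of the kernels for which \eqref{eq:V} is always solvable.

The purpose of this work is to give one. We assume that $F$ has linear growth and satisfies the usual measurability, convexity and closedness conditions. We also assume that $a$ is H\"older continuous in a weighted $L^1$ norm and that $\int_0^t|a|\ge t^N$ for some $N$ and all small $t$. The failure of positivity of the Laplace transform $\hat a$ is measured by
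\begin{equation}\label{eq:m}
m_L(\sigma):=\sup_{\re\zeta\ge\sigma}\ \max\big\{L|\hat a(\zeta)|^2-\re\hat a(\zeta),\,0\big\}.
\end{equation}
Theorem \ref{thm:main} states that \eqref{eq:V} is solvable for all data with OSL constant $L$ if and only if
\begin{equation}\label{eq:O}
\int^{\infty}\frac{\log m_L(\sigma)}{\sigma^2}\,d\sigma=-\infty. \tag{$\OO_L$}
\end{equation}
For every kernel in our class that violates \eqref{eq:O}, we construct a time-independent convex potential for which there is no solution on any time interval. We also show that \eqref{eq:O} is the exact condition for uniqueness when $F$ is single-valued, and that four dimensions suffice to detect its failure.

The case in which $m_0(\sigma)=0$ for some $\sigma$ is the classical one: $e^{-\sigma t}a(t)$ is then of positive type. Condition $(\OO_0)$ is strictly weaker. For example, if $k\ge0$ is nonincreasing and integrable, the kernel $a=1+1*k$ satisfies it exactly when
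\[
\int_0^1\frac{dt}{t\,(1+k(t))}=\infty .
\]
Concerning \eqref{eq:JT}, the Lipschitz condition on $g$ cannot be replaced by the OSL condition when $g(t,s,x)=k(t-s)g_0(x)$, with $k\in L^q$, $q>1$, and $k(0^+)>0$. On the other hand, a memory of the velocity with a merely integrable kernel can be added to \eqref{eq:JT}. Theorem \ref{thm:mm} determines exactly which kernels are allowed, for the Cauchy problem with bounded coefficients.

The existence proof uses successive $\varepsilon$-solutions, as in \cite{DF,JT}. Gr\"onwall's inequality no longer controls their distance. It is replaced by a family of frequency estimates, one for each exponential weight, applied on consecutive time intervals. This is in the spirit of Yudovich's uniqueness argument \cite{Yudovich}. The counterexamples combine two known ideas: resonances on a sequence of shrinking time intervals, as in the theory of hyperbolic equations \cite{CDS}, and the loss of a direction at infinity, as in \cite{Yorke,Godunov}. The main difficulty is to realize them for an arbitrary kernel and with a convex potential.

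\paragraph{Organization of the paper:} Section 2 collects the tools that are used. Section 3 states the assumptions and derives some properties of the kernel. Section 4 contains the two main theorems and the proof of the first. Examples are given in Section 5 and conclusions in Section 6. The theorem on maximal monotone inclusions is proved in the Appendix.

\section{Preliminaries}

Throughout, $\HH$ is a real separable Hilbert space. Functions of time are extended by zero to negative times. We write
\[
(a*v)(t):=\int_0^ta(t-s)v(s)\,ds,\qquad \hat a(\zeta):=\int_0^\infty e^{-\zeta t}a(t)\,dt,\qquad \chi_h:=h^{-1}\mathbf 1_{[0,h]} .
\]
The letter $C$ denotes constants that may change from line to line.

\paragraph{Elements About Convolutions and Laplace Transforms:}

\begin{lemma}[Gr\"onwall inequality]\label{lem:gronwall}
Let $b\in L^1(0,T)$ and $\vartheta\in L^\infty(0,T)$ be nonnegative, and let $\varepsilon\ge0$. If $\vartheta\le\varepsilon+b*\vartheta$ a.e., then $\vartheta\le C\varepsilon$ a.e., where $C$ depends only on $b$ and $T$.
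\end{lemma}

\begin{proof}
Choose $\sigma>0$ with $\int_0^Te^{-\sigma t}b(t)\,dt\le\frac12$, and take the essential supremum of $e^{-\sigma t}\vartheta(t)$.
\end{proof}

\begin{lemma}[Harnack inequalities]\label{lem:harnack}
Let $\sigma>0$, and let $f$ be holomorphic with $\re f\ge0$ on $\{\re\zeta>\sigma\}$. Suppose that $f$ is real on the real axis. Then
\[
\frac{\sigma^2}{|\zeta|^2}f(2\sigma)\le\re f(\zeta)\le|f(\zeta)|\le\frac{|\zeta|^2}{\sigma^2}f(2\sigma)\quad\text{if }\re\zeta=2\sigma,
\qquad f(s)\ge\frac\sigma s f(2\sigma)\quad\text{if }s\ge2\sigma .
\]
\end{lemma}

\begin{proof}
The map $\zeta\mapsto(\zeta-2\sigma)/\zeta$ sends the half-plane onto the unit disc. With $r=|\zeta-2\sigma|/|\zeta|$, the Herglotz formula gives
\[
\tfrac{1-r}{1+r}f(2\sigma)\le\re f(\zeta)\le|f(\zeta)|\le\tfrac{1+r}{1-r}f(2\sigma).
\]
If $\re\zeta=2\sigma$, then $1-r^2=4\sigma^2/|\zeta|^2$. If $\zeta=s\ge2\sigma$, then $\frac{1-r}{1+r}=\frac{\sigma}{s-\sigma}$.
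\end{proof}

\paragraph{Elements About Multivalued Mappings:} Set $H_F(t,x,q):=\sup_{v\in F(t,x)}\langle q,v\rangle$. A measurable mapping $t\rightrightarrows F(t,x)$ with nonempty closed bounded values has a countable family of measurable selections which is pointwise dense \cite[Chapter III]{CV}. Hence, for every measurable $q(\cdot)$ and every $\delta>0$, it has a measurable selection $w$ with
\begin{equation}\label{eq:sel}
\langle q(t),w(t)\rangle\ge H_F(t,x,q(t))-\delta .
\end{equation}

\begin{lemma}[Closedness]\label{lem:closed}
For each $t$, let $G(t,\cdot)$ have closed convex values and a sequentially norm$\times$weak closed graph. Let $x_n\to x$ pointwise, and let $(v_n)$ be bounded in $L^\infty(0,T;\HH)$ and converge weakly to $v$ in $L^2(0,T;\HH)$. If $v_n(t)\in G(t,x_n(t))$ a.e., then $v(t)\in G(t,x(t))$ a.e.
\end{lemma}

\begin{proof}
By Mazur's lemma, for a.e. $t$ one has $\langle q,v(t)\rangle\le\limsup_n\langle q,v_n(t)\rangle$ for all $q\in\HH$. The upper limit is attained at a weak cluster point of $(v_n(t))$, and this point belongs to $G(t,x(t))$. The separation theorem concludes the proof.
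\end{proof}

\paragraph{Elements About Convex Functions:} Let $\Phi$ be convex and continuous, and let $\lambda>0$. The Moreau envelope $\Phi_\lambda(X):=\min_{X'}\{\Phi(X')+\|X-X'\|^2/(2\lambda)\}$ is convex and differentiable, and its gradient is $\lambda^{-1}$-Lipschitz. Moreover \cite{BC},
\begin{equation}\label{eq:moreau}
\nabla\Phi_\lambda(X)\in\partial\Phi\big(X-\lambda\nabla\Phi_\lambda(X)\big).
\end{equation}
Suppose that $\Phi(X)=\max_{s\in[0,1]}f(s,X)$, where $f$ is jointly continuous and convex in $X$. Then \cite[Section 2.4]{Zal}
\begin{equation}\label{eq:max}
\partial\Phi(X)=\overline{\operatorname{co}}\bigcup\big\{\partial f(s,\cdot)(X):\ f(s,X)=\Phi(X)\big\}.
\end{equation}
Finally, the normalization $\mathcal N(p):=p/\|p\|$ satisfies $\|\mathcal N(p)-\mathcal N(q)\|\le2\|p-q\|/\|q\|$.

\section{Standing Assumptions and Some Consequences}

In \eqref{eq:V}, the function $u\colon[0,T]\to\HH$ is continuous, and the following assumptions are made.

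\begin{enumerate}
\item[$(\HH_a)$] The kernel $a\colon[0,\infty)\to\R$ satisfies, for some $\sigma_0\ge0$, $\beta\in(0,1]$ and $N\ge1$:
\begin{enumerate}[1.]
\item \emph{H\"older continuity in the mean:} $a_0(t):=e^{-\sigma_0t}a(t)$ is integrable, and $\|a_0(\cdot-h)-a_0\|_{L^1(\R)}\le Ch^\beta$ for all $h>0$.
\item \emph{Non-flatness:} $\int_0^t|a(s)|\,ds\ge t^N$ for all small $t>0$.
\end{enumerate}
\item[$(\HH_F)$] The mapping $F\colon[0,T]\times\HH\rightrightarrows\HH$ has nonempty closed convex values. There are constants $l,L\ge0$ such that, for all $t,x,y$:
\begin{enumerate}[1.]
\item $F(\cdot,x)$ is measurable.
\item The graph of $F(t,\cdot)$ is sequentially norm$\times$weak closed.
\item \emph{Linear growth:} $\|v\|\le l(1+\|x\|)$ for all $v\in F(t,x)$.
\item \emph{OSL condition:} $H_F(t,x,x-y)-H_F(t,y,x-y)\le L\|x-y\|^2$.
\end{enumerate}
\end{enumerate}
The function $m_L$ in \eqref{eq:m} is defined, bounded and nonincreasing on $[\sigma_0,\infty)$. In \eqref{eq:O}, the lower limit of integration is any number larger than $\sigma_0$, and $\log0:=-\infty$.

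\begin{example}\label{ex:kernels}
Hypothesis $(\HH_a)$ holds for $a(t)=t^{\gamma-1}$, $\gamma>0$. Every kernel of bounded variation on $[0,\infty)$ satisfies $(\HH_a^1)$. In particular, so does $a=c+1*k$ with $k\in L^1(0,\infty)$. This kernel satisfies $(\HH_a^2)$ if $c\ne0$, or if $k$ has a nonzero limit, finite or infinite, at $0$.
\end{example}

\paragraph{Consequences of $(\HH_a)$:} Multiplying by exponentials, one obtains, for $h>0$ and $\sigma\ge\sigma_0+1$,
\begin{equation}\label{eq:trans}
\|a(\cdot-h)-a\|_{L^1(0,T)}\le C_Th^\beta,\qquad
\|p(\cdot-h)-p\|_{L^1(\R)}\le C\sigma h^\beta\quad\text{for }p(t)=e^{-\sigma t}a(t).
\end{equation}
The first estimate implies that $\int_0^h|a|\le Ch^\beta$ for $h\le1$, and that
\begin{equation}\label{eq:holder}
\|(a*v)(t)-(a*v)(s)\|\le C_T\|v\|_\infty|t-s|^\beta\qquad\forall s,t\in[0,T].
\end{equation}
For $\re w\ge0$ one has $|e^{-wh}-1|\,|\hat a_0(w)|\le Ch^\beta$. Taking $h=1/(2|w|)$ gives
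\begin{equation}\label{eq:decay}
|\hat a(\zeta)|\le C|\zeta|^{-\beta}\qquad\text{for }\re\zeta\ge\sigma_0 .
\end{equation}
In particular, $m_L(\sigma)\le C\sigma^{-\beta}$. The next lemma reduces the problem to the case $L=0$.

\begin{lemma}\label{lem:reduction}
Assume $(\HH_a)$, and let $a_L$ be the solution of $a_L=a+La*a_L$. Then $a_L$ satisfies $(\HH_a)$, and it satisfies $(\OO_0)$ if and only if $a$ satisfies $(\OO_L)$. Moreover, for bounded measurable $x,u,v$,
\[
x=u+a*v\iff x=u+La_L*u+a_L*(v-Lx).
\]
\end{lemma}

\begin{proof}
For large $\sigma$, the Neumann series for $a_L$ converges in $L^1(e^{-\sigma t}dt)$. The operators $x\mapsto x-La*x$ and $x\mapsto x+La_L*x$ are inverse to each other, and the second maps $a$ to $a_L$. This gives the equivalence and, by \eqref{eq:trans}, hypothesis $(\HH_a^1)$. Hypothesis $(\HH_a^2)$ follows from $a=a_L-La*a_L$. Finally,
\[
\re\hat a_L=\frac{\re\hat a-L|\hat a|^2}{|1-L\hat a|^{2}},
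\]
and the denominator tends to $1$ uniformly as $\re\zeta\to\infty$.
\end{proof}

The following lower bound is the only place where non-flatness is used.

\begin{lemma}\label{lem:coercive}
Assume $(\HH_a)$. There exist $\sigma_1\ge1$ and $N_1\ge1$ such that, for all $\sigma\ge\sigma_1$,
\[
\re\hat a(\zeta)+2m_0(\sigma)\ge\frac{\sigma^{-N_1}}{|\zeta|^{2}}\quad\text{if }\re\zeta=2\sigma,
\qquad
\hat a(s)+2m_0(\sigma)\ge\frac{\sigma^{-N_1}}{s}\quad\text{if }s\ge2\sigma .
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:harnack} to $f=\hat a+2m_0(\sigma)$. It suffices to bound $D:=f(2\sigma)$ from below by a power of $\sigma$. Let $S$ be the supremum of $|\hat a|$ on the line $\re\zeta=2\sigma$. Since $D\ge m_0(\sigma)$, Lemma \ref{lem:harnack} gives $|\hat a(\zeta)|\le3|\zeta|^2D$ on this line. Together with \eqref{eq:decay}, this yields $S\le CD^{\beta/(2+\beta)}$.

Now let $p(t)=e^{-2\sigma t}a(t)$. By $(\HH_a^2)$, \eqref{eq:trans} and Plancherel's theorem,
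\[
e^{-2}\sigma^{-N}\le\|p\|_{L^1(0,1)}\le\|p-p*\chi_h\|_{L^1}+\|p*\chi_h\|_{L^2}\le C\sigma h^\beta+h^{-1/2}S .
\]
The choice $h=\sigma^{-(N+2)/\beta}$ shows that $S$, and hence $D$, is bounded below by a power of $\sigma$ when $\sigma$ is large.
\end{proof}

\begin{lemma}\label{lem:bad}
Assume $(\HH_a^1)$, and suppose that $(\OO_0)$ fails. Then $M(\sigma):=-\log m_0(\sigma)$ is finite and nondecreasing, and $M(\sigma)\ge\beta\log\sigma-C$. For every $q>1$, the series $\sum_nq^{-n}M(q^n)$, taken over large $n$, converges. For each $\sigma>\sigma_0$ there is $\omega(\sigma)\in\R$ such that
\[
\re\hat a(\sigma+i\omega(\sigma))=-m_0(\sigma),\qquad|\omega(\sigma)|\le Cm_0(\sigma)^{-1/\beta}.
\]
\end{lemma}

\begin{proof}
The assertions on $M$ follow from monotonicity and \eqref{eq:decay}. The harmonic function $-\re\hat a$ tends to zero at infinity. Its positive supremum on $\{\re\zeta\ge\sigma\}$ is therefore attained on the boundary line. The bound on $\omega(\sigma)$ follows from \eqref{eq:decay}.
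\end{proof}

We shall also use the elementary bound
\begin{equation}\label{eq:tail}
\int_t^\infty|a(s)|e^{\sigma(t-s)}\,ds\le e^{\sigma_0}\|a_0\|_{L^1}\qquad\forall t\in[0,1],\ \forall\sigma\ge\sigma_0 .
\end{equation}

\section{The Main Result}

\begin{definition}[Solution]
Let $\varepsilon\ge0$. A continuous function $x\colon[0,T]\to\HH$ is an $\varepsilon$-solution of \eqref{eq:V} if there exist $v,\tilde x\in L^\infty(0,T;\HH)$ such that
\[
x=u+a*v,\qquad v(t)\in F(t,\tilde x(t))\ \text{ a.e.},\qquad\|\tilde x-x\|_\infty\le\varepsilon .
\]
A solution is a $0$-solution.
\end{definition}

\begin{theorem}[Exact condition on the kernel]\label{thm:main}
Assume $(\HH_a)$, and fix $L\ge0$ and $\theta\in(0,1)$. The following assertions are equivalent.
\begin{enumerate}[(i)]
\item The kernel $a$ satisfies \eqref{eq:O}.
\item For all $\HH$, $T$, $u$, and every $F$ satisfying $(\HH_F)$ with OSL constant $L$, problem \eqref{eq:V} has a solution on $[0,T]$.
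\item For every $p\in\ell^2$ and every convex $\varphi\in C^1(\ell^2)$ with bounded $\theta$-H\"older gradient, the equation
\[
x=\big(\sin+(1-L)\,a*\sin\big)\,p+a*\big(Lx-\nabla\varphi(x)\big)
\]
has a continuous solution on $[0,T]$ for some $T>0$.
\item For all $\HH$, $T$, $u$, and every single-valued $F$ satisfying $(\HH_F)$ with OSL constant $L$, problem \eqref{eq:V} has at most one solution.
\item Assertion (iv) holds for $\HH=\R^4$ and $u=0$.
\end{enumerate}
\end{theorem}

Before the proof, we state the corresponding result for maximal monotone inclusions. For $k\in L^1(0,\infty)$, consider
\begin{equation}\label{eq:P}
\begin{cases}
\displaystyle\dot x(t)\in-A(t)x(t)+F(t,x(t))+\int_0^tg(t,s,x(s))\,ds+\int_0^tk(t-s)\dot x(s)\,ds\quad\text{a.e. }t\in[0,T],\\
x(0)=x_0\in D(A(0)).
\end{cases}
\end{equation}
The following hypotheses are those of \cite{JT}, with a constant $c$ in place of integrable coefficients.
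\begin{enumerate}
\item[$(\HH_A)$] Each $A(t)$ is maximal monotone, and $d(0,A(t)x)\le c(1+\|x\|)$ for $x\in D(A(t))$. Moreover, $A$ is Lipschitz for Vladimirov's pseudo-distance \cite{Vlad}: for $y\in A(t)x$ and $y'\in A(s)x'$,
\[
\langle y-y',x'-x\rangle\le c\,|t-s|\,(1+\|y\|+\|y'\|).
\]
\item[$(\HH_g)$] The mapping $g$ is measurable in $(t,s)$ and $c$-Lipschitz in $x$, and $\|g(t,s,0)\|\le c$.
\end{enumerate}

\begin{theorem}[Maximal monotone inclusions with memory of the velocity]\label{thm:mm}
Let $k\in L^1(0,\infty)$, and let $a$ be the solution of $a=1+k*a$, so that $\hat a(\zeta)=1/\big(\zeta(1-\hat k(\zeta))\big)$.
\begin{enumerate}[(a)]
\item If $a$ satisfies $(\OO_0)$, then \eqref{eq:P} has a Lipschitz solution whenever $(\HH_A)$, $(\HH_F)$ and $(\HH_g)$ hold, whatever the OSL constant of $F$.
\item Otherwise, there are such data, with $\HH=\ell^2$, $A=0$, $g=0$ and $L=0$, for which \eqref{eq:P} has no absolutely continuous solution on any interval $[0,T]$, $T>0$.
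\end{enumerate}
\end{theorem}

In Theorem \ref{thm:main}, the implications (ii)$\Rightarrow$(iii) and (iv)$\Rightarrow$(v) are immediate. Sections \ref{sec:stab} and \ref{sec:exist} show that (i) implies (ii) and (iv). Sections \ref{sec:nonuniq} and \ref{sec:nonexist} show that (v) and (iii) are false when (i) is false.

\subsection{A Stability Estimate}\label{sec:stab}

In the next statement, the case $\nu=1$ is needed only for Theorem \ref{thm:mm}.

\begin{proposition}\label{prop:stab}
Assume $(\HH_a)$ and \eqref{eq:O}. Let $T,K>0$ and $\nu\in\{0,1\}$. There is a nondecreasing function $\Theta$, with $\Theta(\varepsilon)\to0$ as $\varepsilon\downarrow0$, that has the following property. If $\|z\|_{L^\infty(0,T;\HH)}\le K$, $d=a*z$, and
\begin{equation}\label{eq:onesided}
\langle z(t),d(t)\rangle\le\varepsilon+L\|d(t)\|^2+\nu\Big(K\int_0^t\|d(s)\|^2ds-\|d(t)\|^2\Big)\quad\text{a.e.},
\end{equation}
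then $\|d\|_\infty\le\Theta(\varepsilon)$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:reduction}, we may replace $a$ by $a_L$ and $z$ by $z-Ld$, and enlarge $K$. So assume that $L=0$. Enlarge $\sigma_1$ so that $\sigma_1\ge K$, and set
\[
Z(t):=\max_{s\le t}\Big\|\int_0^sz\Big\|,\qquad\gamma:=\frac{\beta}{1+\beta}.
\]

\step{Influence of the past} Let $z_0=z\mathbf 1_{[0,t_0]}$. Then $a*z_0=(a-a*\chi_h)*z_0+a*(\chi_h*z_0)$, and $\|\chi_h*z_0\|_\infty\le2Z(t_0)/h$. Using \eqref{eq:trans} and optimizing in $h$, we obtain
\begin{equation}\label{eq:past}
\max_{[0,T]}\|a*z_0\|\le CZ(t_0)^\gamma .
\end{equation}

\step{One time step} Let $0\le t_0<t_0+\Delta\le T$ and $\sigma\ge\sigma_1$. Put $w(t)=z(t_0+t)\mathbf 1_{[0,\Delta]}(t)$ and $\eta=\varepsilon+Z(t_0)^\gamma$. By \eqref{eq:past}, $\|d\|\le C\eta$ on $[0,t_0]$, and $\|d(t_0+t)-(a*w)(t)\|\le C\eta$ for $t\in[0,\Delta]$.

Multiply \eqref{eq:onesided} by $e^{-4\sigma(t-t_0)}$ and integrate over $[t_0,t_0+\Delta]$. By Fubini's theorem and $K\le4\sigma$, the term containing $\nu$ contributes at most $\int_0^{t_0}\|d\|^2\le C\eta$. Plancherel's theorem then gives
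\[
\frac1{2\pi}\int_\R\re\hat a(2\sigma+i\omega)\,\|\hat w(2\sigma+i\omega)\|^2d\omega=\int_0^\infty e^{-4\sigma t}\langle w,a*w\rangle\,dt\le C\eta .
\]
Add $2m_0(\sigma)\int_0^\infty e^{-4\sigma t}\|w\|^2dt\le Cm_0(\sigma)$ and apply Lemma \ref{lem:coercive}. The primitive $W=1*w$ has transform $\hat w(\zeta)/\zeta$, so
\[
\int_0^\infty e^{-4\sigma t}\|W(t)\|^2dt\le C\sigma^{N_1}\big(\eta+m_0(\sigma)\big).
\]
Let $S=\max_{[0,\Delta]}\|W\|$. Since $W$ is $K$-Lipschitz and $W(0)=0$, one has $\|W\|\ge S/2$ on a subinterval of $[0,\Delta]$ of length $S/(2K)$. Therefore
\begin{equation}\label{eq:step}
Z(t_0+\Delta)\le Z(t_0)+C\Big[e^{4\sigma\Delta}\sigma^{N_1}\big(\varepsilon+Z(t_0)^\gamma+m_0(\sigma)\big)\Big]^{1/3}.
\end{equation}

\step{Iteration} Let $q=5/\gamma$ and $s_j=\inf\{\sigma\ge\sigma_1:m_0(\sigma)\le e^{-q^j}\}$ for $j\ge1$. For $\sigma\ge\sigma_1$,
\[
-\log m_0(\sigma)\le q+\sum_{j\ge1}q^{j+1}\mathbf 1_{\{\sigma\ge s_j\}} .
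\]
Hence $(\OO_0)$ implies $\sum_jq^j/s_j=\infty$. Set $\Delta_j=q^j/(32s_j)$ if $s_j\le q^{2j}$, and $\Delta_j=0$ otherwise. The discarded terms are summable, so $\sum_j\Delta_j=\infty$.

Suppose that $\varepsilon\le e^{-q^j}$ and $Z(t_0)\le e^{-q^j/\gamma}$. If $\Delta_j>0$, apply \eqref{eq:step} with $\sigma=2s_j$; if $\Delta_j=0$, there is nothing to prove. For all $j$ larger than some $j_0$, we obtain
\[
Z\big(\min\{t_0+\Delta_j,T\}\big)\le e^{-q^j/\gamma}+Cq^{2jN_1/3}e^{-q^j/4}\le e^{-q^j/5}=e^{-q^{j-1}/\gamma}.
\]
Given $j_1\ge j_0$, choose $j_2$ with $\sum_{j_1<j\le j_2}\Delta_j\ge T$, and let $\varepsilon\le e^{-q^{j_2}}$. Start from $Z(0)=0$, and apply the last estimate for $j=j_2,j_2-1,\dots,j_1+1$. This gives $Z(T)\le e^{-q^{j_1}/\gamma}$. By \eqref{eq:past}, $\|d\|_\infty\le Ce^{-q^{j_1}}$. Since $j_1$ is arbitrary, the proposition follows.
\end{proof}

\subsection{Existence and Uniqueness of Solutions}\label{sec:exist}

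By $(\HH_F^3)$ and Lemma \ref{lem:gronwall}, all $\varepsilon$-solutions with $\varepsilon\le1$, and their selections $v$, are bounded by a common constant.

\begin{lemma}\label{lem:filippov}
Assume $(\HH_a)$, $(\HH_F)$ and \eqref{eq:O}. Then $\delta$-solutions exist for every $\delta>0$. If $x$ is an $\varepsilon$-solution and $0<\delta\le\varepsilon\le1$, there is a $\delta$-solution $y$ with $\|x-y\|_\infty\le\Theta(C\varepsilon)$. Here $\Theta$ and $C$ do not depend on $x$, $\varepsilon$ or $\delta$.
\end{lemma}

\begin{proof}
Let $p(\cdot)$ be measurable, and let $(t_i)$ be a uniform partition of $[0,T]$. Set $y(0)=u(0)$. Suppose that $y$ is known on $[0,t_i]$ and $w$ on $[0,t_i)$. On $[t_i,t_{i+1})$, put $\tilde y(t)=y(t_i)$ and use \eqref{eq:sel} to select $w(t)\in F(t,\tilde y(t))$ with
\begin{equation}\label{eq:choice}
\langle p(t)-\tilde y(t),w(t)\rangle\ge H_F\big(t,\tilde y(t),p(t)-\tilde y(t)\big)-\delta .
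\end{equation}
Then define $y=u+a*w$ on $[0,t_{i+1}]$. Lemma \ref{lem:gronwall}, applied to $t\mapsto\max_{[0,t]}\|y\|$, bounds $y$ and $w$ independently of the partition. By \eqref{eq:holder}, $\|\tilde y-y\|_\infty\le\delta$ for a fine partition. Thus $y$ is a $\delta$-solution.

Now let $x$ be an $\varepsilon$-solution, with associated functions $v$ and $\tilde x$, and take $p=\tilde x$. By \eqref{eq:choice} and $(\HH_F^4)$,
\[
\langle v-w,\tilde x-\tilde y\rangle\le L\|\tilde x-\tilde y\|^2+\delta,\qquad\text{hence}\qquad\langle v-w,x-y\rangle\le L\|x-y\|^2+C\varepsilon .
\]
Since $x-y=a*(v-w)$, Proposition \ref{prop:stab} applies.
\end{proof}

\begin{proof}[Proof of (i)$\Rightarrow$(ii) and (i)$\Rightarrow$(iv)]
Choose $\varepsilon_n\downarrow0$ with $\varepsilon_1\le1$ and $\sum_n\Theta(C\varepsilon_n)<\infty$. Lemma \ref{lem:filippov} provides $\varepsilon_n$-solutions $x_n$ that converge uniformly to some $x$. Along a subsequence, their selections $v_n$ converge weakly$^*$ in $L^\infty(0,T;\HH)$ to some $v$. Then $x=u+a*v$, and $v(t)\in F(t,x(t))$ a.e. by Lemma \ref{lem:closed}. This proves (ii).

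If $F$ is single-valued, the difference of two solutions satisfies \eqref{eq:onesided} with $\nu=0$ for every $\varepsilon>0$. It therefore vanishes, which proves (iv).
\end{proof}

\subsection{Failure of Uniqueness in Dimension Four}\label{sec:nonuniq}

\begin{proof}[Proof that (v) is false when (i) is false]
By Lemma \ref{lem:reduction}, assume that $L=0$. We first construct a bounded function $z$, with values in $\mathbb C^2=\R^4$, such that $\langle z,a*z\rangle<0$ on an interval $(0,T)$.

With the notation of Lemma \ref{lem:bad}, let $M_n=M(2^n)$ and $\zeta_n=2^n+i\omega(2^n)$. Fix a large $n_0$, put $B_{n_0-1}=1$, and define, for $n\ge n_0$,
\[
W_n=2^{1-n}M_n,\qquad s_n=\sum_{j>n}2^{-j}(2M_j+6M_{j+1}),\qquad B_n=B_{n-1}e^{-6M_{n+1}} .
\]
The series converges by Lemma \ref{lem:bad}, and we may assume that $T:=s_{n_0}\le1$. For $n>n_0$, let
\[
z_n(t)=B_ne^{\zeta_n(t-s_n)}\quad\text{on }I_n:=[s_n,s_{n-1}+W_{n-1}),\qquad z_n=0\quad\text{elsewhere}.
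\]
Place $z_n$ in the first or the second factor of $\mathbb C^2$, according to the parity of $n$. The definitions give
\[
s_n+W_n<s_{n-1},\qquad|z_{n+1}(s_n)|=B_ne^{2M_{n+1}},\qquad\sup|z_{n+2}|\le B_n .
\]
In particular, intervals $I_n$ of the same parity are disjoint, and $z=\sum_nz_n$ is bounded. Let $x=a*z$.

Let $t\in I_n\cap(0,T)$. By \eqref{eq:tail}, $|(a*z_n)(t)-\hat a(\zeta_n)z_n(t)|\le CB_n$. The earlier terms $z_{n+2},z_{n+4},\dots$ in the same factor contribute at most $CB_n$ to $x(t)$. Hence
\[
\langle z_n(t),x(t)\rangle\le-e^{-M_n}|z_n(t)|^2+CB_n|z_n(t)| .
\]
The right-hand side never exceeds $CB_n^2e^{M_n}$. If $t\ge s_n+W_n$, then $|z_n(t)|\ge B_ne^{2M_n}$, and the right-hand side is at most $-\frac12e^{-M_n}|z_n(t)|^2$, provided $n_0$ is large.

On $[s_n+W_n,s_{n-1})$, only $z_n$ is active, so $\langle z,x\rangle<0$. On $[s_n,s_n+W_n)$, only $z_n$ and $z_{n+1}$ are active, and
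\[
\langle z,x\rangle\le CB_n^2e^{M_n}-\tfrac12B_n^2e^{3M_{n+1}}<0 .
\]
Thus $\langle z,x\rangle<0$ on $(0,T)$. Let $\operatorname{sat}$ denote the projection of $\R$ onto $[-1,1]$, and define
\[
F(t,y)=z(t)\operatorname{sat}\Big(\frac{\langle z(t),y\rangle}{\langle z(t),x(t)\rangle}\Big)\quad\text{for }0<t<T,\qquad F(0,\cdot)=F(T,\cdot)=0 .
\]
This mapping is bounded, measurable in $t$ and continuous in $y$. It is OSL with constant $0$, because the denominator is negative. Since $F(t,0)=0$ and $F(t,x(t))=z(t)$, both $0$ and $x\ne0$ solve \eqref{eq:V} with $u=0$.
\end{proof}

\subsection{Failure of Existence for a Convex Potential}\label{sec:nonexist}

The potential will be a sum of blocks. Block $n$ takes its values in two copies of a space $\KK_n$, and these spaces decrease to $\{0\}$. During a short time window, block $n$ reads the direction of block $n+1$ and tilts it slightly towards a new basis vector. It then amplifies the result by resonance. The directions along a solution would form a Cauchy sequence of unit vectors with no possible limit. Each block also has a scalar coordinate that serves as a clock, so that the potential does not depend on time.

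\begin{proof}[Proof that (iii) is false when (i) is false]
By Lemma \ref{lem:reduction}, the equation in (iii) is equivalent to the same equation with $L=0$ and kernel $a_L$. So assume that $L=0$. All indices satisfy $n\ge n_0$, where $n_0$ is large.

\step{Step 1 - Scales} Let $\eta=\beta(1-\theta)/32$. With the notation of Lemma \ref{lem:bad}, put
\[
\sigma_n=(1+\eta/2)^n,\qquad\mu_n=m_0(\sigma_n)<1,\qquad\omega_n=\omega(\sigma_n).
\]
Choose positive numbers $K_n\uparrow\infty$ with $\sum_nK_nM(\sigma_n)/\sigma_n<\infty$, and define $\rho_n$ by
\[
\log(1/\rho_n)=\sum_{j\ge n}(1+\eta)^{n-j}K_jM(\sigma_j).
\]
Since $1+\eta>1+\eta/2$, and since $K_jM(\sigma_j)$ is nondecreasing, we have
\begin{equation}\label{eq:rho}
\sum_n\frac{\log(1/\rho_n)}{\sigma_n}<\infty,\qquad\rho_n^{1+\eta}\le\rho_{n+1}\le\rho_n,\qquad\rho_n\le\mu_n^{K_n}.
\end{equation}
We write $P_n\lesssim Q_n$ if, for every $\epsilon>0$, one has $P_n\le\rho_n^{-\epsilon}Q_n$ for all large $n$, uniformly in all other variables. By Lemma \ref{lem:bad} and \eqref{eq:rho},
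\[
\mu_n^{-1}+|\omega_n|+2^n\lesssim1,\qquad\sum_n\rho_n^\epsilon<\infty\quad\forall\epsilon>0 .
\]
From now on, parameters written without an index have index $n$. Define
\[
\delta=\rho^{3\eta/\beta},\qquad G=\rho^{-\eta}\delta^{-1},\qquad\kappa=\rho/G,\qquad\lambda=\rho^{2\eta}\delta^2 .
\]
These choices give
\begin{equation}\label{eq:param}
G\le\rho^{-1/8},\qquad\lambda\ge\rho^{(1-\theta)/4},\qquad\kappa/\delta=\rho^{1+\eta}\le\rho_{n+1},\qquad G\lambda/\delta=\rho^\eta .
\end{equation}
Let $\phi\ge0$ be supported in $[\delta/3,2\delta/3]$, with $\int\phi=1$, $\phi\le C/\delta$, and Lipschitz constant at most $C/\delta^2$.

\step{Step 2 - The amplifier} Let $b(t)=a(t)\cos\omega t$, and let $\Gamma\in L^1(0,1)$ solve $\Gamma=b-\mu^{-1}b*\Gamma$. For bounded $E$ and $f$ with values in a Hilbert space,
\begin{equation}\label{eq:linear}
y=E+b*(f-\mu^{-1}y)\iff y=\Gamma*f+E-\mu^{-1}\Gamma*E .
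\end{equation}
Let $Y=\Gamma*\phi$, which is continuous. We claim that there is $\tau\in(\delta,\sigma^{-1}\log(1/\rho)]$ such that
\begin{gather}
|Y|\le G\ \text{ on }[0,\tau],\qquad|Y(\tau)|=G,\qquad\|\Gamma\|_{L^1(0,\tau)}\le3G,\label{eq:gain1}\\
\max_{[0,\tau]}\|\Gamma*f\|\lesssim\|f\|_{L^\infty(0,\tau)}+G\|f\|_{L^1(0,\tau)}\quad\text{for every bounded measurable }f.\label{eq:gain2}
\end{gather}

By \eqref{eq:trans}, every probability density $\chi$ supported in $[0,h]\subset[0,1]$ satisfies
\begin{equation}\label{eq:bmod}
\|b-b*\chi\|_{L^1(0,1)}\le C(1+|\omega|)h^\beta .
\end{equation}
In particular, $b_1:=b-b*\phi$ has norm at most $\mu/2$ in $L^1(0,1)$. Since $\Gamma-Y=b_1-\mu^{-1}\Gamma*b_1$, it follows that
\begin{equation}\label{eq:GammaY}
\|\Gamma\|_{L^1(0,t)}\le2\max_{[0,t]}|Y|+1\qquad\forall t\le1 .
\end{equation}

Next, $\int_0^\infty b(s)e^{-\sigma s}ds=\re\hat a(\sigma+i\omega)=-\mu$. Hence $y(t)=e^{\sigma t}$ satisfies \eqref{eq:linear} with $f=0$ and
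\[
E(t)=-\mu^{-1}\int_t^\infty b(s)e^{\sigma(t-s)}ds .
\]
By \eqref{eq:tail}, $|E|\le C/\mu$ on $[0,1]$. Therefore
\[
e^{\sigma t}\le C\mu^{-1}\big(1+\mu^{-1}\|\Gamma\|_{L^1(0,t)}\big).
\]
Take $t=\sigma^{-1}\log(1/\rho)$, which is at most $1$ by \eqref{eq:rho}. Then \eqref{eq:GammaY} gives $\max_{[0,t]}|Y|\ge\rho^{-1/2}>G$. Let $\tau$ be the first time at which $|Y|=G$. Then \eqref{eq:gain1} holds.

Since $\|b\|_{L^1(0,\delta)}\le C\delta^\beta\le\mu/2$, one has $\|\Gamma\|_{L^1(0,\delta)}\le1$. Thus $|Y|\le C/\delta<G$ on $[0,\delta]$, and so $\tau>\delta$.

For \eqref{eq:gain2}, choose $h$ so that the right-hand side of \eqref{eq:bmod} equals $\mu/2$. Then $h^{-1}\lesssim1$. The function $y=\Gamma*f$ satisfies
\[
y=b*f-\mu^{-1}(b-b*\chi_h)*y-\mu^{-1}(b*\chi_h)*y .
\]
Hence, with all norms taken on $[0,\tau]$,
\[
\|y\|_\infty\le C\|f\|_\infty+\tfrac12\|y\|_\infty+C(\mu h)^{-1}\|y\|_{L^1}.
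\]
Since $\|y\|_{L^1}\le3G\|f\|_{L^1}$, the claim is proved.

Let $\varsigma$ be the sign of $Y(\tau)$. Define
\[
t_n=\sum_{j\ge n}\tau_j,\qquad J_n=[t_{n+1},t_{n+1}+\delta_n]\subset[t_{n+1},t_n].
\]
By \eqref{eq:rho}, $t_n\downarrow0$, and we may assume that $t_{n_0}\le1$.

\step{Step 3 - The potential} Let $(\mathbf e_j)$ be the canonical basis of $\ell^2$, and let $\KK_n$ be the closed span of $\{\mathbf e_j:j\ge n\}$. We work in the Hilbert sum
\[
\HH=\bigoplus_{n\ge n_0}\big(\R\times\KK_n^2\big)\cong\ell^2,
\]
whose elements are written $X=(c_n,x_n)_n$. Define $R_n(s)\colon\KK_n^2\to\KK_n$ by
\[
R_n(s)(x^1,x^2)=\cos(\omega_ns)\,x^1+\sin(\omega_ns)\,x^2 .
\]
Then $\|R(s)\|=1$, $R$ is $|\omega|$-Lipschitz in $s$, and $R(t)R(s)^*=\cos(\omega(t-s))\,\mathrm{Id}$.

Let $\Pi$ be the projection of $\KK_n$ onto its ball of radius $2\rho$. It is the gradient of the convex function $Q$ given by $Q(y)=\frac12\|y\|^2$ for $\|y\|\le2\rho$, and $Q(y)=2\rho\|y\|-2\rho^2$ otherwise. Set
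\begin{align*}
\psi_n(s,x_n,x_{n+1})&=\mu^{-1}Q\big(R(s)x_n\big)\\
&\quad+\kappa\,\phi(s-t_{n+1})\,\Big\|R(s)x_n-\varsigma\big(R_{n+1}(t_{n+1})x_{n+1}+2^{-n}\rho_{n+1}\mathbf e_n\big)\Big\|,\\
\Phi_n(c_n,x_n,x_{n+1})&=\max_{s\in[0,1]}\Big\{\psi_n(s,x_n,x_{n+1})+\sqrt\rho\,c_n\sin s-\tfrac12\rho\sin^2s\Big\}.
\end{align*}
The second term of $\psi_n$ will be called the coupling term. The function $\Phi_n$ is convex. Let $\varphi_n$ be its Moreau envelope with parameter $\lambda$. By \eqref{eq:moreau}, \eqref{eq:max} and \eqref{eq:param}, the following bounds hold everywhere:
\begin{equation}\label{eq:grad}
|\partial_{c_n}\varphi_n|\le\sqrt\rho,\qquad\|\nabla_{x_n}\varphi_n\|\lesssim\rho,\qquad\|\nabla_{x_{n+1}}\varphi_n\|\le C\rho_{n+1}.
\end{equation}
Thus $\nabla\varphi_n$ is bounded by $2\sqrt\rho$ and is $\lambda^{-1}$-Lipschitz. Its $\theta$-H\"older constant is at most
\[
\lambda^{-\theta}(4\sqrt\rho)^{1-\theta}\le4\rho^{(1-\theta)/4}.
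\]
These bounds are summable in $n$. Consequently,
\[
\varphi:=\sum_n\big(\varphi_n-\varphi_n(0)\big)
\]
is convex and $C^1$, and its gradient is bounded and $\theta$-H\"older. Let $p=(\sqrt{\rho_n},0)_n\in\HH$.

Suppose that $X$ is a continuous solution of $X=(\sin+a*\sin)\,p-a*\nabla\varphi(X)$ on $[0,T]$, with $0<T\le1$. In the remaining steps, $n$ is large; in particular, $n>n_0$ and $t_{n-1}\le T$.

\step{Step 4 - The clocks are accurate} One has $x_n=a*v_n$, where $v_n=-\nabla_{x_n}\varphi_n(X)-\nabla_{x_n}\varphi_{n-1}(X)$. By \eqref{eq:grad} and \eqref{eq:holder},
\begin{equation}\label{eq:apriori}
\|v_n(t)\|+\|x_n(t)\|\lesssim\rho,\qquad\|x_n(t)-x_n(t')\|\lesssim\rho\,|t-t'|^\beta .
\end{equation}
The same bounds hold for $x_{n+1}$. At time $t$, let
\[
(c',x_n',x_{n+1}')=(c_n,x_n,x_{n+1})-\lambda\nabla\varphi_n(X).
\]
Then $|c'-c_n|\le\lambda\sqrt\rho$ and $\|x_n'-x_n\|+\|x_{n+1}'-x_{n+1}\|\lesssim\lambda\rho$. Moreover, $0\le\psi_n(s,x_n',x_{n+1}')\lesssim\rho^2$ for all $s$. Let $S(t)$ be the set of maximizers in the definition of $\Phi_n(c',x_n',x_{n+1}')$. By \eqref{eq:moreau} and \eqref{eq:max},
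\begin{equation}\label{eq:hull}
\nabla\varphi_n(X(t))\in\overline{\operatorname{co}}\big\{(\sqrt\rho\sin s,q):\ s\in S(t),\ q\in\partial\psi_n(s,\cdot)(x_n',x_{n+1}')\big\}.
\end{equation}

Comparing a maximizer $s\in S(t)$ with the competitor $t$ gives
\[
(c'-\sqrt\rho\sin s)^2\le(c'-\sqrt\rho\sin t)^2+2\psi_n(s,x_n',x_{n+1}').
\]
Put $D(t)=|c_n(t)-\sqrt\rho\sin t|$. Since $\lambda\sqrt\rho\ge\rho^{3/4}$, we obtain
\[
\sqrt\rho\,|\sin s-\sin t|\le2D(t)+3\lambda\sqrt\rho .
\]
The equation for $c_n$ reads $c_n-\sqrt\rho\sin=a*(\sqrt\rho\sin-\partial_{c_n}\varphi_n(X))$. Hence \eqref{eq:hull} yields $D\le|a|*(2D+3\lambda\sqrt\rho)$. By Lemma \ref{lem:gronwall}, $D\le C\lambda\sqrt\rho$. Therefore
\begin{equation}\label{eq:clock}
|s-t|\le C\lambda<\delta/3\qquad\forall s\in S(t).
\end{equation}

In particular, the coupling term of $\psi_n$ does not contribute to \eqref{eq:hull} unless $t$ is interior to $J_n$. Applied to the index $n-1$, this shows that $v_n=-\nabla_{x_n}\varphi_n(X)$ on $[0,t_n]$. On $[0,t_{n+1}]$, it also gives
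\[
\|v_n\|\le\mu^{-1}\|x_n'\|\le\mu^{-1}\big(\|x_n\|+\lambda\|v_n\|\big),
\]
so that $\|v_n\|\le2\mu^{-1}\|x_n\|$. By Lemma \ref{lem:gronwall},
\begin{equation}\label{eq:rest}
x_n=v_n=0\quad\text{on }[0,t_{n+1}].
\end{equation}

\step{Step 5 - Transfer of the direction} Define
\[
\xi_n=\rho_n^{-1}R_n(t_n)x_n(t_n)\in\KK_n,\qquad\nu_n=\mathcal N\big(\xi_{n+1}+2^{-n}\mathbf e_n\big)\in\KK_n .
\]
The vector being normalized has norm at least $2^{-n}$, because $\mathbf e_n\perp\KK_{n+1}$. We show that
\begin{equation}\label{eq:transfer}
\|\xi_n-\nu_n\|\le2^{-n}.
\end{equation}

For $t\in J_n$, relations \eqref{eq:apriori} and \eqref{eq:rest} give
\[
\|x_n'\|+\|x_{n+1}'-x_{n+1}(t_{n+1})\|\lesssim\rho\,\delta^\beta\le\rho^{2\eta}\rho_{n+1}.
\]
At $(x_n',x_{n+1}')$, the argument of the norm in the coupling term is therefore nonzero. Its normalization is $-\varsigma(\nu_n+d)$, with $\|d\|\le\rho^\eta$.

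Now let $t\in[t_{n+1},t_n]$, and write $y(t)=R(t)x_n(t)$ and $\phi_t=\phi(t-t_{n+1})$. In \eqref{eq:hull}, replace $s$ by $t$ in the factors $R(s)$ and $\phi(s-t_{n+1})$, and replace $x_n'$ by $x_n$ in the term coming from $Q$. By \eqref{eq:clock} and \eqref{eq:apriori}, this changes $q$ by $\lesssim\lambda\rho+\kappa\lambda/\delta^2\lesssim\lambda\rho/\delta$. Up to such an error, the $x_n$-component of each vector $-q$ is
\[
R(t)^*\big(\varsigma\kappa\phi_t(\nu_n+d)-\mu^{-1}\Pi y(t)\big),\qquad\|d\|\le\rho^\eta .
\]
The operator $R(t)^*R(t)$ is an orthogonal projection, and bounds on norms pass to closed convex hulls. Hence
\[
v_n=R^*\big(\varsigma\kappa\phi_t\nu_n+f-\mu^{-1}\Pi y\big)+r,\qquad r:=(\mathrm{Id}-R^*R)v_n,
\]
where $f$ and $r$ are continuous and
\[
\|f(t)\|\lesssim\rho^\eta\kappa\phi_t+\lambda\rho/\delta,\qquad\|r(t)\|\lesssim\lambda\rho/\delta .
\]

Apply $R(t)$ to $x_n=a*v_n$, use \eqref{eq:rest}, and move the origin of time to $t_{n+1}$. On $[0,\tau]$ we obtain
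\begin{equation}\label{eq:trunc}
y=E+b*\big(\varsigma\kappa\phi\,\nu_n+f-\mu^{-1}\Pi y\big),\qquad\|E\|_\infty\lesssim\lambda\rho/\delta .
\end{equation}
Let $\bar y$ solve the same equation, with the same $E$ and $f$, but with $\Pi$ replaced by the identity. By \eqref{eq:linear}, \eqref{eq:gain1}, \eqref{eq:gain2} and \eqref{eq:param},
\[
\max_{[0,\tau]}\|\bar y-\varsigma\kappa Y\nu_n\|\lesssim\rho^\eta\kappa\,(\delta^{-1}+G)+G\lambda\rho/\delta\lesssim\rho^{1+\eta}.
\]
Since $\kappa|Y|\le\rho$ on $[0,\tau]$, we get $\|\bar y\|\le2\rho$. So $\Pi\bar y=\bar y$, and $\bar y$ solves \eqref{eq:trunc}. As $\Pi$ is Lipschitz, Lemma \ref{lem:gronwall} gives $y=\bar y$. Finally, $\varsigma\kappa Y(\tau)=\rho$, so $\|\xi_n-\nu_n\|\lesssim\rho^\eta$. This proves \eqref{eq:transfer}.

\step{Step 6 - Conclusion} By \eqref{eq:transfer}, the vector $\xi_{n+1}+2^{-n}\mathbf e_n$ lies within $2^{1-n}$ of the unit vector $\nu_{n+1}$. Hence $\|\nu_n-\nu_{n+1}\|\le2^{2-n}$ for all large $n$. The sequence $(\nu_n)$ therefore converges to a unit vector. This vector belongs to $\bigcap_n\KK_n=\{0\}$, a contradiction. The proof of Theorem \ref{thm:main} is complete.
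\end{proof}

\section{Selected Examples and Remarks}

\paragraph{Nonlinearities Acting Only through the Memory:} The condition fails whenever the transform decays faster than that of an ordinary integral by a positive power.

\begin{proposition}\label{prop:fast}
Assume $(\HH_a)$. If $|\hat a(s)|\le Cs^{-1-\alpha}$ for some $\alpha>0$ and all large real $s$, then \eqref{eq:O} fails for every $L\ge0$.
\end{proposition}

\begin{proof}
Take $s=\sigma^{N_2}$, with $N_2=2+(N_1+1)/\alpha$, in the second inequality of Lemma \ref{lem:coercive}. For large $\sigma$, this gives $m_L(\sigma)\ge m_0(\sigma)\ge\frac14\sigma^{-N_1-N_2}$.
\end{proof}

\begin{corollary}[The OSL condition does not suffice for $g$ in \eqref{eq:JT}]\label{cor:g}
Let $k\in L^q(0,1)$ with $q>1$, and suppose that $1*k$ satisfies $(\HH_a^2)$. For every $\theta\in(0,1)$, there exist a convex $\varphi\in C^1(\ell^2)$ with bounded $\theta$-H\"older gradient and a continuous function $f$ such that
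\[
\dot x(t)=f(t)-\int_0^tk(t-s)\nabla\varphi(x(s))\,ds,\qquad x(0)=0,
\]
has no solution on any interval $[0,T]$, $0<T\le1$.
\end{corollary}

\begin{proof}
Extend $k$ by zero and let $a=1*k$. H\"older's inequality gives $|\hat a(s)|\le Cs^{-2+1/q}$. Apply Proposition \ref{prop:fast} and Theorem \ref{thm:main} with $L=0$, and take $f=(\cos+k*\sin)\,p$.
\end{proof}

\begin{example}[The restriction $q>1$ is needed]
Let $\lambda_1=1$ and $\lambda_{n+1}=e^{s_n}$, where $s_n=2^n\lambda_n$. The kernel
\[
k(t)=\sum_{j\ge1}2^{-j}\lambda_je^{-\lambda_jt}
\]
is integrable and completely monotone, and $a=1*k$ satisfies $(\HH_a)$. One has $|\hat a(\zeta)|\le1/|\zeta|$ and $\hat a(\zeta)=\zeta^{-1}-\sum_j2^{-j}(\zeta+\lambda_j)^{-1}$. Separating the terms $j\le n$ and $j>n$, we find, for $\sigma=\re\zeta\ge2s_n$,
\[
\re\hat a(\zeta)\ge\frac{\sigma-(1-2^{-n})(\sigma+\lambda_n)}{|\zeta|^2}-\frac1{\lambda_{n+1}}\ge\lambda_n|\hat a(\zeta)|^2-e^{-s_n}.
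\]
Thus $m_L(2s_n)\le e^{-s_n}$ for large $n$. Each interval $[2s_n,4s_n]$ then contributes at most $-\frac14$ to the integral in \eqref{eq:O}. For this kernel, the inclusion $\dot x\in k*F(\cdot,x)$, $x(0)=x_0$, is solvable for every $F$ satisfying $(\HH_F)$.
\end{example}

\begin{example}[Fractional inclusions]
Let $\hat a(\zeta)=\zeta^{-\gamma}$. If $0<\gamma\le1$, then $\re\zeta^\gamma\ge(\re\zeta)^\gamma$, so $m_L(\sigma)=0$ for large $\sigma$. If $\gamma>1$, Proposition \ref{prop:fast} applies. The assertions of Theorem \ref{thm:main} therefore hold exactly when $\gamma\le1$. For $\gamma=2$ and $L=0$, the equation in (iii) is $\ddot x+\nabla\varphi(x)=0$, with $x(0)=0$ and $\dot x(0)=p$.
\end{example}

\paragraph{Instantaneous Action Combined with Memory:} Let $k\in L^1(0,\infty)$. Let $a$ be either $1+1*k$ or the kernel of Theorem \ref{thm:mm}. Both satisfy $(\HH_a)$, and for both $(\OO_L)$ is independent of $L$; see Step 1 of the Appendix. With $\zeta=\sigma+i\omega$, a direct computation gives
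\begin{equation}\label{eq:sine}
|\zeta|^2\re\hat a(\zeta)=(1+o(1))\big[(1+o(1))\,\sigma-S(\zeta)\big],\qquad S(\zeta):=\omega\int_0^\infty e^{-\sigma t}k(t)\sin\omega t\,dt,
\end{equation}
uniformly in $\omega$ as $\sigma\to\infty$. Suppose that $k$ has bounded variation, or that $-k$ is nonnegative and nonincreasing. Then $S$ is bounded above, so $m_0(\sigma)=0$ for large $\sigma$. For positive singular kernels there is a threshold.

\begin{proposition}\label{prop:monotone}
Let $k\in L^1(0,\infty)$ be nonnegative and nonincreasing. Each of the two kernels above satisfies $(\OO_0)$ if and only if $\displaystyle\int_0^1\frac{dt}{t\,(1+k(t))}=\infty$.
\end{proposition}

\begin{proof}
If $k$ is bounded, both conditions hold. Assume that $k$ is unbounded and right-continuous, and let $h(\sigma)>0$ be the measure of $\{k\ge\sigma\}$. Since $k$ is integrable, $\sigma h(\sigma)\to0$ as $\sigma\to\infty$. In terms of the positive measure $d\pi=-d(e^{-\sigma t}k(t))$,
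\[
S(\zeta)=\int_{(0,\infty)}(1-\cos\omega t)\,d\pi(t).
\]

Splitting the integral at $t=\omega^{-2}$ gives $S(\zeta)\le\|k\|_{L^1}+2k(\omega^{-2})$. Let $\sigma$ be large, $\re\zeta\ge\sigma$ and $\re\hat a(\zeta)<0$. Then \eqref{eq:sine} forces $k(\omega^{-2})\ge\sigma/8$. Since $|\hat a(\zeta)|\le2/|\omega|$, we obtain $m_0(\sigma)\le2h(\sigma/8)^{1/2}$.

Conversely, let $t_*=h(16\sigma)/2$. For $t\ge t_*$, the mean of $1-\cos\omega t$ over $\omega\in[0,2/t_*]$ is at least $\frac12$. So, for large $\sigma$, some $\omega$ in this interval satisfies
\[
S(\sigma+i\omega)\ge\tfrac12e^{-\sigma t_*}k(t_*)\ge4\sigma .
\]
By \eqref{eq:sine}, $m_0(\sigma)\ge\sigma/|\sigma+i\omega|^2\ge h(16\sigma)^2$.

Hence $(\OO_0)$ is equivalent to $\int^\infty\sigma^{-2}\log(1/h(\sigma))\,d\sigma=\infty$. For large $\sigma_*$, Fubini's theorem gives
\[
\int_{\sigma_*}^\infty\frac{1}{\sigma^{2}}\int_{h(\sigma)}^1\frac{dt}t\,d\sigma=\int_0^1\frac{dt}{t\max\{k(t),\sigma_*\}},
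\]
which completes the proof.
\end{proof}

\begin{example}[Logarithmic singularities]
The kernel $k(t)=\log^\alpha(1/t)\,\mathbf 1_{(0,1)}(t)$, $\alpha>0$, is allowed exactly when $\alpha\le1$. The proof above shows that $m_0(\sigma)>0$ for every $\sigma$, so no exponential weight makes $a$ of positive type. None of the kernels $k(t)=t^{-\alpha}e^{-t}$, $0<\alpha<1$, is allowed.
\end{example}

\begin{example}[H\"older continuity of $k$ is not sufficient]
For $0<\alpha<1$, the function $k(t)=e^{-t}\sum_{j\ge1}2^{-j\alpha}\sin(2^jt)$ is $\alpha$-H\"older. Every term of the series contributes a nonnegative amount to $S(\sigma+i2^n)$. If $2^{n+1}\ge\sigma+1$, the term $j=n$ contributes at least $2^{n(1-\alpha)}/(4\sigma+4)$. Choose $n$ with $\sigma^3\le2^{n(1-\alpha)}\le2\sigma^3$. By \eqref{eq:sine}, $m_0(\sigma)$ is bounded below by a power of $\sigma$, so $(\OO_0)$ fails. Thus the assumption $a'\in BV_{\rm loc}$ of the classical theory cannot be replaced by H\"older continuity of $a'$.
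\end{example}

\begin{remark}[Locality]
Assertion (iii) of Theorem \ref{thm:main} concerns arbitrarily short time intervals. Hence, within the class $(\HH_a)$, condition \eqref{eq:O} depends only on the values of $a$ near the origin.
\end{remark}

\section{Conclusions}

For scalar convolution kernels satisfying $(\HH_a)$ and nonlinearities of linear growth, one logarithmic integral decides whether the OSL condition yields existence without compactness. The same integral decides uniqueness for single-valued mappings in dimension four and higher. Restricting to convex potentials with H\"older gradient does not enlarge the class of admissible kernels.

Several cases are not covered. The sufficiency proof uses the non-flatness of $a$ and time-independent growth and OSL constants. We do not determine the condition for uniqueness in dimensions one to three. Finally, Proposition \ref{prop:stab} gives a modulus of continuity but no Lipschitz estimate, so the fixed-point argument used in \cite{JT} for nonlocal initial conditions does not apply directly.

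\appendix
\section{Appendix: Proof of Theorem \ref{thm:mm}}

We use the following result of Kunze and Monteiro Marques \cite[Theorem 3]{KMM}; see also \cite[Section 3]{JT}. Under $(\HH_A)$, for every $f\in L^1(0,T;\HH)$ and $x_0\in D(A(0))$, the problem
\begin{equation}\label{eq:KMM}
\dot x(t)\in-A(t)x(t)+f(t)\quad\text{a.e.},\qquad x(0)=x_0,
\end{equation}
has a unique absolutely continuous solution.

\begin{proof}[Proof of Theorem \ref{thm:mm}]
\leavevmode

\step{Step 1 - The kernel} One has $a=1+1*r$, where $r=\sum_{j\ge1}k^{*j}$. For large $\sigma_0$, the function $e^{-\sigma_0t}r(t)$ is integrable. Then $e^{-\sigma_0t}a(t)$ is integrable and has bounded variation. Since $a$ is continuous and $a(0)=1$, hypothesis $(\HH_a)$ holds. Moreover, an absolutely continuous function $x$ satisfies
\begin{equation}\label{eq:vel}
x=x(0)+a*(\dot x-k*\dot x).
\end{equation}

As $\re\zeta\to\infty$, one has $\zeta\hat a(\zeta)\to1$ uniformly. The same is true for the kernel $1+1*k$, and the next argument uses only this property. Fix $L\ge0$. For large $\sigma$ and $\re\zeta=2\sigma$, Lemma \ref{lem:harnack} gives
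\[
\re\hat a(\zeta)+m_0(\sigma)\ge\frac{\sigma^2}{|\zeta|^2}\,\hat a(2\sigma)\ge\frac{\sigma}{4|\zeta|^2}\ge L|\hat a(\zeta)|^2 .
\]
Since $m_0$ is nonincreasing, $m_0(2\sigma)\le m_L(2\sigma)\le m_0(\sigma)$. Thus $(\OO_L)$ is independent of $L$.

\step{Step 2 - Proof of (b)} Let $\varphi$ and $p$ violate assertion (iii) of Theorem \ref{thm:main} with $L=0$. Take $A=0$, $g=0$, $x_0=0$, and
\[
F(t,x)=(\sin+\cos-k*\cos)(t)\,p-\nabla\varphi(x).
\]
Since $a*(\cos-k*\cos)=\sin$, relation \eqref{eq:vel} turns any solution of \eqref{eq:P} into a solution of the equation in (iii). So there is none.

\step{Step 3 - A bound on the velocity} Let $x$ solve \eqref{eq:KMM}. Fix a time $t>0$ at which $x$ is differentiable and $y:=f(t)-\dot x(t)\in A(t)x(t)$. In $(\HH_A)$, compare $y$ with the element of minimal norm of $A(s)x(s)$. Divide by $t-s$, and let $s\uparrow t$ along times at which $x(s)\in D(A(s))$. With $B=c(1+\|x(t)\|)$, this gives
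\[
\|\dot x(t)\|^2-\langle f(t),\dot x(t)\rangle=-\langle y,\dot x(t)\rangle\le B\|\dot x(t)\|+c\,(1+\|y\|+B).
\]
Therefore, with $C$ depending only on $c$,
\begin{equation}\label{eq:speed}
\|\dot x(t)\|\le C\big(1+\|x(t)\|+\|f(t)\|\big)\quad\text{a.e.}
\end{equation}

\step{Step 4 - Approximate solutions} Let $(t_i)$ be a uniform partition of step $h$, and let $k_h=k\mathbf 1_{[h,\infty)}$. Suppose that $x$ is known on $[0,t_i]$. On $[t_i,t_{i+1})$, put $\tilde x(t)=x(t_i)$, choose a measurable selection $w(t)\in F(t,\tilde x(t))$, and set
\[
f(t)=w(t)+\int_0^tg(t,s,\tilde x(s))\,ds+(k_h*\dot x)(t).
\]
This function involves only values of $x$ that are already known. Solving \eqref{eq:KMM} extends $x$ to $[0,t_{i+1}]$. By \eqref{eq:speed} and induction, $\dot x$ is bounded, and
\[
\|\dot x\|\le C+C\,(1+|k|)*\|\dot x\| .
\]
Lemma \ref{lem:gronwall} bounds $\dot x$, and hence $w$ and $y:=f-\dot x$, independently of $h$. Put $\varepsilon(h)=h+\int_0^h|k|$. Then $\|\tilde x-x\|_\infty\le C\varepsilon(h)$, and $v:=\dot x-k*\dot x$ satisfies
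\begin{equation}\label{eq:approx}
\Big\|v(t)+y(t)-w(t)-\int_0^tg(t,s,x(s))\,ds\Big\|\le C\varepsilon(h),\qquad y(t)\in A(t)x(t)\quad\text{a.e.}
\end{equation}

\step{Step 5 - Proof of (a)} Given such an approximation $x$, construct another one, $x'$, with step $h'\le h$. Choose its selection as in \eqref{eq:choice}, with $p=\tilde x$ and $\delta=h$. Let $d=x-x'$ and $z=v-v'$. By \eqref{eq:vel}, $d=a*z$. From \eqref{eq:approx}, the monotonicity of $A(t)$, $(\HH_F^4)$ and $(\HH_g)$,
\begin{align*}
\langle z(t),d(t)\rangle&\le C\varepsilon(h)+L\|d(t)\|^2+c\,\|d(t)\|\int_0^t\|d(s)\|\,ds\\
&\le C\varepsilon(h)+(L+1)\|d(t)\|^2+c^2T\int_0^t\|d(s)\|^2ds .
\end{align*}
By Step 1, condition $(\OO_{L+2})$ holds. Proposition \ref{prop:stab}, with $\nu=1$ and $L+2$ in place of $L$, gives $\|d\|_\infty\le\Theta(C\varepsilon(h))$.

Choose steps $h_n\downarrow0$ with $\sum_n\Theta(C\varepsilon(h_n))<\infty$, and iterate this construction. The approximations $x_n$ converge uniformly to a Lipschitz function $x$. Along a subsequence, $\dot x_n$, $w_n$ and $y_n$ converge weakly$^*$ in $L^\infty(0,T;\HH)$ to $\dot x$, $w$ and $y$. Passing to the limit in \eqref{eq:approx} yields
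\[
\dot x(t)=-y(t)+w(t)+\int_0^tg(t,s,x(s))\,ds+(k*\dot x)(t)\quad\text{a.e.}
\]
A maximal monotone operator has closed convex values and a sequentially norm$\times$weak closed graph \cite{BC}. Lemma \ref{lem:closed} therefore gives $y(t)\in A(t)x(t)$ and $w(t)\in F(t,x(t))$ a.e. Thus $x$ solves \eqref{eq:P}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Barbu} V. Barbu. Nonlinear Volterra equations in a Hilbert space. \emph{SIAM J. Math. Anal.}, 6:728--741, 1975.

\bibitem{BC} H. H. Bauschke and P. L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, second edition, 2017.

\bibitem{CV} C. Castaing and M. Valadier. \emph{Convex Analysis and Measurable Multifunctions}. Lecture Notes in Mathematics 580. Springer, 1977.

\bibitem{ClN} Ph. Cl\'ement and J. A. Nohel. Asymptotic behavior of solutions of nonlinear Volterra equations with completely positive kernels. \emph{SIAM J. Math. Anal.}, 12:514--535, 1981.

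\bibitem{CDS} F. Colombini, E. De Giorgi, and S. Spagnolo. Sur les \'equations hyperboliques avec des coefficients qui ne d\'ependent que du temps. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)}, 6:511--559, 1979.

\bibitem{CrN} M. G. Crandall and J. A. Nohel. An abstract functional differential equation and a related nonlinear Volterra equation. \emph{Israel J. Math.}, 29:313--328, 1978.

\bibitem{DF} T. Donchev and E. Farkhi. Stability and Euler approximation of one-sided Lipschitz differential inclusions. \emph{SIAM J. Control Optim.}, 36:780--796, 1998.

\bibitem{Godunov} A. N. Godunov. Peano's theorem in Banach spaces. \emph{Funct. Anal. Appl.}, 9:53--55, 1975.

\bibitem{Grip78} G. Gripenberg. An existence result for a nonlinear Volterra integral equation in a Hilbert space. \emph{SIAM J. Math. Anal.}, 9:793--805, 1978.

\bibitem{Grip81} G. Gripenberg. Unique solutions of some Volterra integral equations. \emph{Math. Scand.}, 48:59--67, 1981.

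\bibitem{GLS} G. Gripenberg, S.-O. Londen, and O. Staffans. \emph{Volterra Integral and Functional Equations}. Cambridge University Press, 1990.

\bibitem{JNV1} A. Jourani, D. Narv\'aez, and E. Vilches. A Filippov theorem for Volterra sweeping processes with one-sided Lipschitz perturbation. arXiv:2609.14456, 2026.

\bibitem{JNV2} A. Jourani, D. Narv\'aez, and E. Vilches. Volterra sweeping processes with multivalued perturbations under compactness conditions. arXiv:2608.22691, 2026.

\bibitem{JT} A. Jourani and M. Torres-Valdebenito. Maximal monotone differential inclusions with Volterra and one-sided Lipschitz perturbations under nonlocal initial conditions and applications. arXiv:2609.27414, 2026.

\bibitem{KS} T. Kiffe and M. Stecher. Existence and uniqueness of solutions to abstract Volterra integral equations. \emph{Proc. Amer. Math. Soc.}, 68:169--175, 1978.

\bibitem{KMM} M. Kunze and M. D. P. Monteiro Marques. BV solutions to evolution problems with time-dependent domains. \emph{Set-Valued Anal.}, 5:57--72, 1997.

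\bibitem{Londen} S.-O. Londen. On an integral equation in a Hilbert space. \emph{SIAM J. Math. Anal.}, 8:950--970, 1977.

\bibitem{Trostorff} S. Trostorff. On integro-differential inclusions with operator-valued kernels. arXiv:1308.4782, 2013.

\bibitem{Vlad} A. A. Vladimirov. Nonstationary dissipative evolution equations in a Hilbert space. \emph{Nonlinear Anal.}, 17:499--518, 1991.

\bibitem{Yorke} J. A. Yorke. A continuous differential equation in Hilbert space without existence. \emph{Funkcial. Ekvac.}, 13:19--21, 1970.

\bibitem{Yudovich} V. I. Yudovich. Non-stationary flow of an ideal incompressible liquid. \emph{USSR Comput. Math. Math. Phys.}, 3:1407--1456, 1963.

\bibitem{Zal} C. Z\u{a}linescu. \emph{Convex Analysis in General Vector Spaces}. World Scientific, 2002.

\end{thebibliography}
\end{document}
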